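# Local conjugate gradient rates for a corrected one-pair variable metric method and for the Fletcher–Reeves method without restarts

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We prove that two methods which keep only quantities from the preceding iteration satisfy, on nonquadratic functions, the min-max error bound of the linear conjugate gradient (CG) method. The bound is taken over short intervals around the eigenvalues of the Hessian at the minimizer. It holds at every iteration, with constants independent of the dimension. The starting point must be close to a nondegenerate minimizer at which the Hessian satisfies a Lipschitz condition.

Let $f:\mathbb R^N\to\mathbb R$ be convex with minimizer $x^*$, and let $A=\nabla^2f(x^*)$ be positive definite with condition number $\kappa$. We write $|\cdot|$ for Euclidean and operator norms, and
$$\|x\|=(x^TAx)^{1/2},\qquad \|r\|_*=(r^TA^{-1}r)^{1/2}.$$
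For iterates $x_k$ let $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Where convenient, the index $k$ is dropped and $k\pm1$ is shortened to $\pm$.

Vlček and Lukšan [18] proposed to improve the limited-memory BFGS method (L-BFGS, see [11]) by subtracting from $(s,y)$ a multiple of the preceding pair. They proved global convergence for uniformly convex functions and observed savings in experiments. For the related corrections in [19], the stored vectors are conjugate if $f$ is quadratic and the stepsizes equal one. This raises the question whether conjugacy to the preceding step alone is enough to keep the speed of CG when $f$ is not quadratic.

For $0<\varepsilon\le1/2$ let
$$\Sigma_\varepsilon=\bigcup_{\lambda\in\operatorname{spec}A}[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda],\qquad 
E_k(\varepsilon)=\min_{\deg P\le k,\ P(0)=1}\ \max_{\Sigma_\varepsilon}|P|.$$
We establish the estimate
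$$\|z_k-x^*\|\le4E_k(\varepsilon)\,\|x_0-x^*\|\qquad\text{for all }k\ge0\tag{1}$$
in the following two cases.

- The points $z_k$ come from a variable metric (VM) method with one corrected pair, unit stepsizes and two safeguards, and $\|x_0-x^*\|\le c\,\varepsilon^4$ (Theorem 5.2). No function values are used. Reaching accuracy $\mathrm{tol}$ costs one gradient per iteration and $O(\ln\ln(1/\mathrm{tol}))$ further gradients in total.
- The points $z_k=x_k$ come from the Fletcher–Reeves method [6] with exact or asymptotically exact line searches and no restart, and $M\|x_0-x^*\|\le\varepsilon/(C\sqrt\kappa)$ (Theorem 5.1). Here $M$ is a relative Lipschitz constant of the Hessian and $C$ is an absolute constant. The linear dependence on $\varepsilon$ is sharp.

Chebyshev polynomials give
$$E_k(\varepsilon)\le2\left(\frac{\sqrt{\kappa_\varepsilon}-1}{\sqrt{\kappa_\varepsilon}+1}\right)^k,\qquad\kappa_\varepsilon=\kappa\,\frac{1+\varepsilon}{1-\varepsilon}.\tag{2}$$
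Thus both methods locally need $O(\sqrt\kappa\ln(1/\mathrm{tol}))$ iterations, although they use no eigenvalue bounds. Estimate (1) also retains the benefit of clustered eigenvalues.

The rate of nonlinear CG without restarts has been studied since Daniel [4], whose original statement had to be corrected. Convergence can be merely linear [3], [14], and worst-case computations over all smooth strongly convex functions show no gain over steepest descent [5]. The fast rates known to us rely on restarts [2], [7] or on switching to an accelerated gradient method [10]. For L-BFGS, the standard theory [11] gives no better rate than for steepest descent. The superlinear results in [1] and [8] need up to $N$ pairs or a structural hypothesis on the approximation error. We know of no earlier estimate of the form (1) for nonquadratic functions.

Our main tool, Lemma 4.1, concerns perturbed three-term recurrences. The closest earlier work is that of Paige [13] and Greenbaum [9] on rounding errors. The idea of viewing a perturbed process as an exact one with eigenvalues in short intervals is Greenbaum's. Her interval width grows with the number of steps and involves a fractional power of the perturbation, so it does not control an infinite run. Our width is an absolute multiple of the sum of the perturbations.

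Section 2 relates the corrected update to CG, and Section 3 states the algorithm. Perturbed recurrences are studied in Section 4, the convergence theorems are proved in Section 5, and sharpness is discussed in Section 6.

## 2. The corrected update

Suppose that a pair $(\bar s_-,\bar y_-)$ with $\bar b_-=\bar s_-^T\bar y_->0$ is stored. For $\gamma>0$ we use the positive definite matrix
$$H=(1/\bar b_-)\,\bar s_-\bar s_-^T+\gamma\,\bar V_-\bar V_-^T,\qquad\bar V_-=I-(1/\bar b_-)\,\bar s_-\bar y_-^T.\tag{3}$$
After the step, the stored pair is replaced by
$$\bar s=s-\alpha\bar s_-,\qquad\bar y=y-\alpha\bar y_-,\qquad\alpha=s^T\bar y_-/\bar b_-.\tag{4}$$
This is the conjugacy correction from Theorem 2.1 of [18], with the nonquadratic correction parameter set to one. We apply it to the preceding *corrected* pair, cf. [19].

With unit stepsizes the points $x_k$ do not minimize $f$ along any line. The next lemma shows that a CG iteration is nevertheless carried along with them.

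**Lemma 2.1.** *Let $s=-Hg$. Then $\alpha=-\bar s_-^Tg/\bar b_-$. Define*
$$z=x+\alpha\bar s_-,\qquad r=g+\alpha\bar y_-,\qquad p=-\bar V_-r .$$
*Then $x_+=z+\gamma p$, $\bar s=\gamma p$ and $\bar y=g_+-r$. If $\bar b=\bar s^T\bar y>0$ and the next stepsize is also one, then*
$$z_+=z+\nu\bar s,\qquad r_+=r+\nu\bar y,\qquad\nu=-\bar s^Tr/\bar b.\tag{5}$$

*Proof.* The formula for $\alpha$ follows from $H\bar y_-=\bar s_-$, as in Lemma 2.2 of [18]. Hence $r=\bar V_-^Tg$ and $s=\alpha\bar s_-+\gamma p$, which gives the next three identities. Finally, $\alpha_+=-\bar s^T(r+\bar y)/\bar b=\nu-1$, which gives (5). ∎

For a quadratic function we have $r=\nabla f(z)$, and (5) is a CG step. In general $r$ is only an extrapolated gradient, whose error is multiplied by $1-\nu$ in each iteration.

## 3. Implementation

We write the method in the variables of Lemma 2.1 and add two safeguards. The first monitors the error of $r_k$ by a scalar $\omega_k$ and recomputes $r_k$ when necessary, as in residual replacement for linear solvers [17]. The second is Powell's orthogonality test [14]. As long as neither acts, the iteration is $x_+=x-Hg$ with (3) and (4). There are no periodic restarts. The algorithm stops if $r_k=0$ after Step 0 or Step 3.

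**Algorithm 3.1**

*Data:* Bounds $0<\underline\gamma\le\overline\gamma$ for the scaling parameter.

*Step 0: Start.* Choose $x_0$. Set $z_0=x_0$, $r_0=g_0$, $p_0=-g_0$, $\omega_0=|g_0|^2$ and $k=0$.

*Step 1: Unit step.* Choose any $\gamma_k\in[\underline\gamma,\overline\gamma]$, set $x_{k+1}=z_k+\gamma_kp_k$ and evaluate $g_{k+1}$.

*Step 2: Correction.* Set $\bar s_k=\gamma_kp_k$ and $\bar y_k=g_{k+1}-r_k$. Compute $\nu_k$, $z_{k+1}$, $r_{k+1}$ by (5), and set $\omega_{k+1}=|1-\nu_k|\,\omega_k+|\nu_k|\,|g_{k+1}|^2$.

*Step 3: Replacement.* If $\omega_{k+1}>|r_{k+1}|^{3/2}$, reset $r_{k+1}=\nabla f(z_{k+1})$, $\bar y_k=(r_{k+1}-r_k)/\nu_k$ and $\omega_{k+1}=|r_{k+1}|^2$.

*Step 4: New direction.* If $|r_{k+1}^Tr_k|\le|r_{k+1}|^2/2$, set $p_{k+1}=-r_{k+1}+(\bar y_k^Tr_{k+1}/\bar y_k^T\bar s_k)\,\bar s_k$. Otherwise set $p_{k+1}=-r_{k+1}$. Increase $k$ by one and return to Step 1.

## 4. Perturbed recurrences

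An infinite sequence of gradients in $\mathbb R^N$ cannot remain even approximately orthogonal, so the classical CG argument does not apply. The following lemma needs conditions on neighboring vectors only.

Its proof uses standard formulas for Jacobi operators [16], the weighted Hardy inequality [12], and a bilinear form that is conserved in the absence of perturbations. Related conserved quantities are known for the discrete Neumann system [15].

**Lemma 4.1.** *Let $B$ be a real symmetric matrix. Let numbers $c_j>0$ and real vectors $v_j,\hat v_j$, $j\ge0$, satisfy*
$$B\hat v_j=c_{j-1}v_{j-1}+c_jv_{j+1},\qquad\hat v_j^Tv_{j-1}=\hat v_j^Tv_{j+1}=0,\tag{6}$$
*where $v_{-1}=0$ and $c_{-1}=1$. Put*
$$\eta_j=|v_j-\hat v_j|+|\hat v_j^Tv_j-1|,\qquad\eta=\sum_{j\ge0}\eta_j,\qquad C_0=4\cdot10^4,$$
*and assume $C_0\eta\le1$. Let $J$ be the tridiagonal matrix with zero diagonal and $J_{j,j+1}=J_{j+1,j}=c_j$, $j\ge0$. Then $J$ is a bounded operator on $\ell^2$, and*
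$$\operatorname{dist}(\xi,\operatorname{spec}B)\le C_0\,\eta\,|\xi|\qquad\text{for every }\xi\in\operatorname{spec}J.$$

*Proof.* **(a) Boundedness.** The definition of $\eta_j$ gives $|v_j|^2\le2$ and $\big||v_j|^2-1\big|\le2\eta_j$. Multiplying (6) by $c_jv_{j+1}-c_{j-1}v_{j-1}$, we get
$$c_j^2|v_{j+1}|^2-c_{j-1}^2|v_{j-1}|^2=c_jv_{j+1}^TB\hat v_j-c_{j-1}v_{j-1}^TB\hat v_j.$$
Let $n$ be an index with $c_n=\max_{0\le j\le n}c_j$, and sum over $0\le j\le n$. Both sides telescope up to the errors $\eta_j$, and we obtain $(1-4\eta)c_n^2\le(2+3\eta)|B|c_n$. Hence $c_j\le3|B|$ for all $j\ge0$.

**(b) The resolvent of $J$.** Put $\theta=1/200$, so that $C_0=\theta^{-2}$. Suppose that $\xi\in\operatorname{spec}J$ and $D=\operatorname{dist}(\xi,\operatorname{spec}B)>C_0\eta|\xi|$. Let $\zeta=\xi+\mathrm i\tau$ with $\tau\ge\theta D$. Then
$$\eta|\zeta|\le\theta^2D+\theta^2\tau\le2\theta\tau.\tag{7}$$
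Set $R=(\zeta I-B)^{-1}$ and $Q=(\zeta I-J)^{-1}$. Since $\xi\in\operatorname{spec}J$, we have $|Q|=1/\tau$. We shall contradict this for $\tau=\theta D$.

Consider two solutions of the recurrence
$$\zeta u_j=c_{j-1}u_{j-1}+c_ju_{j+1},\qquad j\ge0.\tag{8}$$
The first, $\psi$, has $\psi_{-1}=0$ and $\psi_0=1$. The second, $\chi$, has $\chi_{-1}=1$ and $\chi_j=Q_{j0}$ for $j\ge0$, so it is square summable. Their Wronskian is constant, and
$$c_j(\psi_{j+1}\chi_j-\psi_j\chi_{j+1})=1,\qquad Q_{ij}=Q_{ji}=\psi_i\chi_j\quad(i\le j).\tag{9}$$
For $j\ge0$ define the positive numbers
$$a_j=\Big(\sum_{0\le i\le j}|\psi_i|^2\Big)^{1/2},\qquad a_j'=\Big(\sum_{i>j}|\chi_i|^2\Big)^{1/2}.$$
The products $a_ja_j'$ and $a_j|\chi_j|$ are norms of submatrices of $Q$, so
$$a_ja_j'\le1/\tau,\qquad a_j|\chi_j|\le1/\tau.\tag{10}$$
We also have
$$c_j|\psi_j\psi_{j+1}|\le|\zeta|a_j^2,\qquad c_j|\chi_j\chi_{j+1}|\le|\zeta|a_j'^2,\qquad c_j|\psi_j\chi_{j+1}|\le2|\zeta|/\tau.\tag{11}$$
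The first two bounds follow by summing $\zeta u_i^2=c_{i-1}u_{i-1}u_i+c_iu_iu_{i+1}$ with alternating signs, over $i\le j$ and over $i>j$ respectively. For $X=c_j\psi_j\chi_{j+1}$, they give with (9) and (10)
$$|X(1+X)|=c_j^2|\psi_j\psi_{j+1}\chi_j\chi_{j+1}|\le|\zeta|^2/\tau^2.$$
Thus $|X|\le1+|\zeta|/\tau$, which implies the third bound.

Let $e_j$ be the coordinate vectors of $\ell^2$, and put
$$w_j=c_j(\psi_{j+1}e_j-\psi_je_{j+1}),\qquad w_j'=c_j(\chi_{j+1}e_j-\chi_je_{j+1}).$$
By (8),
$$Qw_j=\sum_{0\le i\le j}\psi_ie_i,\qquad Qw_j'=-\sum_{i>j}\chi_ie_i.\tag{12}$$
These two vectors are orthogonal and have norms $a_j$ and $a_j'$.

**(c) The almost conserved form.** For a solution $u$ of (8) and $j\ge-1$, let $W_j[u]=c_j(u_{j+1}v_j-u_jv_{j+1})$. Equations (6) and (8) give $W_j[u]-W_{j-1}[u]=u_j(\zeta v_j-B\hat v_j)$, and hence
$$R\,(W_j[u]-W_{j-1}[u])=u_j\big(\hat v_j+\zeta R(v_j-\hat v_j)\big).$$
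By (6), also $\hat v_j^TW_j[u]=c_ju_{j+1}\hat v_j^Tv_j$ and $\hat v_j^TW_{j-1}[u]=-c_{j-1}u_{j-1}\hat v_j^Tv_j$. For two solutions $u,u'$ define
$$\Omega_j(u,u')=W_j[u]^TR\,W_j[u']-c_ju_ju'_{j+1}.$$
Since $R^T=R$, the preceding identities yield, for $j\ge0$,
$$\begin{aligned}\Omega_j-\Omega_{j-1}={}&(\hat v_j^Tv_j-1)\,(c_ju_ju'_{j+1}-c_{j-1}u_{j-1}u'_j)\\&+\zeta\,(v_j-\hat v_j)^T\big(u_jRW_j[u']+u_j'RW_{j-1}[u]\big).\end{aligned}\tag{13}$$

Put $Y_j=RW_j[\psi]$, $Y_j'=RW_j[\chi]$ and
$$\Theta=\sup_{j\ge0}\max\{1,\ |Y_j|/a_j,\ |Y_j'|/a_j'\}.$$
This supremum is finite, because $|w_j|\le|\zeta I-J|\,a_j$ and $|w_j'|\le|\zeta I-J|\,a_j'$ by (12).

We have $\Omega_{-1}(\psi,\psi)=\Omega_{-1}(\psi,\chi)=0$, and $\Omega_j(\chi,\chi)\to0$ as $j\to\infty$. Sum (13) over the indices up to $j$ in the first two cases, and over those beyond $j$ in the third. By (10) and (11), the three sums are bounded by $2\Theta\eta|\zeta|a_j^2$, $4\Theta\eta|\zeta|/\tau$ and $2\Theta\eta|\zeta|a_j'^2$. With (7) this gives
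$$|\Omega_j(\psi,\psi)|\le4\Theta\theta\tau a_j^2,\qquad|\Omega_j(\psi,\chi)|\le8\Theta\theta,\qquad|\Omega_j(\chi,\chi)|\le4\Theta\theta\tau a_j'^2.\tag{14}$$

**(d) Comparison of the resolvents.** Fix $j\ge0$ and omit it from $w,w',a,a',Y,Y'$. In the rest of the proof an overline means complex conjugation and a star the conjugate transpose.

On the complex span of $e_j,e_{j+1}$ define the linear map $U$ by $Ue_i=v_i$, and the symmetric bilinear form
$$F(x,y)=(Ux)^TR\,Uy-x^TQy.$$
By (12), the values $F(w,w)$, $F(w,w')$ and $F(w',w')$ are the three quantities estimated in (14). From $\overline R-R=2\mathrm i\tau R^*R$ and the same identity for $Q$ we get
$$2\mathrm i\tau\big[(RUx)^*RUy-(Qx)^*Qy\big]=\overline{F(x,\overline y)}-F(\overline x,y).\tag{15}$$

By (9), $|\det(w,w')|=c_j$, so we can write $\overline w=\mu w+\mu'w'$. The operator $Q^*Q$ is real, hence $|Q\overline w|=|Qw|$. The orthogonality in (12) then gives $|\mu|\le1$. Moreover,
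$$|\mu'|=|\det(w,\overline w)|/c_j=2c_j|\operatorname{Im}(\overline{\psi_{j+1}}\,\psi_j)|=2|\operatorname{Im}(w^*Qw)|=2\tau a^2.$$
In the same way, $\overline{w'}$ is a combination of $w'$ and $w$ with coefficients of modulus at most $1$ and $2\tau a'^2$. Now (14) and (10) give
$$|F(\overline w,w)|\le20\Theta\theta\tau a^2,\qquad|F(\overline{w'},w')|\le20\Theta\theta\tau a'^2,\qquad|F(\overline w,w')|,\ |F(w,\overline{w'})|\le16\Theta\theta.$$
Since $Y=RUw$ and $Y'=RUw'$, identity (15) yields
$$\big||Y|^2-a^2\big|\le20\Theta\theta a^2,\qquad\big||Y'|^2-a'^2\big|\le20\Theta\theta a'^2,\qquad|Y^*Y'|\le16\Theta\theta/\tau.\tag{16}$$
This holds for every $j$, so $\Theta^2\le1+\Theta/10$. Consequently $\Theta\le1.1$ and $20\Theta\theta\le0.11$, for every $\tau\ge\theta D$.

**(e) The contradiction.** Consider the Gram determinant
$$\Gamma(\tau)=|Y|^2|Y'|^2-|Y^*Y'|^2=c_j^2\det\big(v_i^TR^*R\,v_l\big)_{i,l\in\{j,j+1\}}.$$
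By (16) and (10), $\Gamma(D)\le1.11^2/D^2$. All eigenvalues of $B$ have distance at least $D$ from $\xi$. Hence $R^*R$ at $\tau=\theta D$ is at most twice $R^*R$ at $\tau=D$ in the semidefinite order, and $\Gamma(\theta D)\le4\Gamma(D)\le5/D^2$.

From now on let $\tau=\theta D$. By (16),
$$(0.89\,aa')^2\le\Gamma(\tau)+|Y^*Y'|^2\le(5+17.6^2)\,\theta^2/\tau^2.$$
Therefore $\Lambda=\sup_ja_ja_j'\le20\,\theta/\tau$.

Next, $e_j=\chi_jw-\psi_jw'$ by (9). Thus (14) and (10) give $|F(e_j,e_j)|\le24\Theta\theta/\tau$. Since $|v_j^TRv_j|\le2/D$, it follows that $|Q_{jj}|\le29\,\theta/\tau$.

It remains to bound the off-diagonal part of $Q$, for which we recall the proof of Hardy's inequality. We have $\sum_{i\le j}|\psi_i|^2/a_i\le2a_j$ and $\sum_{j\ge i}|\chi_{j+1}|^2/a_j'\le2a_i'$. For $x\in\ell^2$, the Cauchy–Schwarz inequality therefore gives
$$\sum_j|\chi_{j+1}|^2\Big|\sum_{i\le j}\psi_ix_i\Big|^2\le2\sum_ia_i|x_i|^2\sum_{j\ge i}|\chi_{j+1}|^2a_j\le4\Lambda^2|x|^2.$$
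By (9), each strictly triangular part of $Q$ has norm at most $2\Lambda$. Altogether $|Q|\le(29+80)\,\theta/\tau<1/\tau$, a contradiction. ∎

We apply the lemma to sequences of nonzero vectors $r_k$ satisfying
$$p_0=-r_0,\qquad r_{k+1}=r_k+t_kA\hat p_k,\qquad p_{k+1}=-r_{k+1}+\beta_kp_k.\tag{17}$$
Let $\beta_k^F=|r_{k+1}|^2/|r_k|^2$. The deviation from linear CG is measured by numbers $\delta_k$ such that
$$\|\hat p_k-p_k\|\le\delta_k\|p_k\|,\qquad|r_{k+1}^Tp_k|\le\delta_k|r_k^Tp_k|,\qquad|\beta_k-\beta_k^F|\,|p_k|\le\delta_k|r_{k+1}|.\tag{18}$$

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon\le1/2$, and let a finite or infinite sequence of nonzero vectors $r_k$ satisfy (17) and (18) with $\sum\delta_k<\varepsilon/C_1$. Then all its members satisfy*
$$\|r_k\|_*\le2E_k(\varepsilon)\,\|r_0\|_*.$$

*Proof.* The constants in $O(\cdot)$ are absolute here, and $C_1$ is taken large enough. Put $\delta_{-1}=0$, $\delta_k'=\delta_{k-1}+\delta_k$, $\hat r_0=r_0$ and $\hat r_{k+1}=r_{k+1}-(\beta_k-\beta_k^F)p_k$. Then
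$$p_{k+1}=-\hat r_{k+1}+\beta_k^Fp_k,\qquad|\hat r_k-r_k|\le\delta_{k-1}|r_k|.\tag{19}$$
The numbers $\pi_k=-r_k^Tp_k/|r_k|^2$ satisfy $\pi_0=1$ and $|\pi_{k+1}-1|\le\delta_k(1+|\pi_k|)$. Hence $|\pi_k-1|\le3\delta_{k-1}$. Since $t_kp_k^TA\hat p_k=(r_{k+1}-r_k)^Tp_k$, we obtain
$$t_kp_k^TA\hat p_k=(1+O(\delta_k'))|r_k|^2,\qquad t_k\|p_k\|^2=(1+O(\delta_k'))|r_k|^2.\tag{20}$$
In particular $t_k>0$.

A finite sequence can be continued with $t_k=-r_k^Tp_k/\|p_k\|^2$, $\hat p_k=p_k$ and $\beta_k=\beta_k^F$. Whenever $r_{k+1}$ would vanish, we change $\hat p_k$ by an arbitrarily small amount. We may therefore assume that the sequence is infinite and that $\Delta=\sum\delta_k<\varepsilon/C_1$.

Define
$$B=\begin{pmatrix}0&A^{1/2}\\A^{1/2}&0\end{pmatrix},\qquad v_{2k}=\frac{(-1)^k}{|r_k|}\begin{pmatrix}r_k\\0\end{pmatrix},\qquad v_{2k+1}=\frac{(-1)^{k+1}\sqrt{t_k}}{|r_k|}\begin{pmatrix}0\\A^{1/2}p_k\end{pmatrix},$$
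$$c_{2k}=\frac1{\sqrt{t_k}},\qquad c_{2k+1}=\frac{|r_{k+1}|}{\sqrt{t_k}\,|r_k|}.$$
Define $\hat v_j$ with the same scalar factors, but with the vectors $\hat r_k,\hat p_k$ in place of $r_k,p_k$. The recurrence in (6) is then (19) for even $j$ and (17) for odd $j$. The orthogonality in (6) follows from the block structure. By (18)–(20), $\eta=O(\Delta)$.

The eigenvalues of $B$ are $\pm\sqrt\lambda$ with $\lambda\in\operatorname{spec}A$. Lemma 4.1 thus shows that $J$ is bounded and $\operatorname{spec}J^2\subset\Sigma_\varepsilon$. In particular $J$ is invertible.

Let $m=|r_0|J^{-1}e_0\in\ell^2$. Since $J$ interchanges the even and odd coordinate subspaces, the even entries of $m$ vanish. The equations $c_0m_1=|r_0|$ and $c_{2k-1}m_{2k-1}+c_{2k}m_{2k+1}=0$ give $m_{2k+1}^2=t_k|r_k|^2$.

Let $\deg P\le k$ and $P(0)=1$. Then $P(J^2)m-m$ is a combination of $Je_0,J^3e_0,\dots,J^{2k-1}e_0$, so its entries with index at least $2k$ vanish. Consequently
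$$S_k:=\sum_{i\ge k}t_i|r_i|^2\le\min_P|P(J^2)m|^2\le E_k(\varepsilon)^2S_0.\tag{21}$$

It remains to compare $S_k$ with $\rho_k^2$, where $\rho_k=\|r_k\|_*$. The numbers $t_k=c_{2k}^{-2}$ are bounded away from zero, so $\rho_k\to0$. From $\pi_k|r_k|^2\le\rho_k\|p_k\|$ and (20) we get $t_k\|p_k\|=O(\rho_k)$ and $t_k|r_k|^2=O(\rho_k^2)$. Hence
$$\rho_k^2-\rho_{k+1}^2=-2t_kr_k^T\hat p_k-t_k^2\|\hat p_k\|^2=t_k|r_k|^2+O(\delta_k')\rho_k^2.$$
Summation gives $|\rho_k^2-S_k|\le O(\Delta)\max_{i\ge k}\rho_i^2$. Applying this at an index where the maximum is attained shows that the maximum is at most $2S_k$. Thus $\rho_k^2=(1+O(\Delta))S_k$, and (21) proves the theorem. ∎

## 5. Local convergence

**Assumption 5.1.** *The function $f:\mathbb R^N\to\mathbb R$ is convex and twice continuously differentiable. It has a minimizer $x^*$ with positive definite $A=\nabla^2f(x^*)$, and there is $M>0$ such that*
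$$\big|A^{-1/2}(\nabla^2f(x)-A)A^{-1/2}\big|\le M\|x-x^*\|\qquad\text{whenever }M\|x-x^*\|\le1.$$

If the Hessian has Lipschitz constant $L_2$, one can take $M=L_2/\lambda_{\min}(A)^{3/2}$. For $M\|x-x^*\|\le1/2$, Taylor's formula gives
$$\|\nabla f(x)-A(x-x^*)\|_*\le\tfrac M2\|x-x^*\|^2\le\tfrac14\|x-x^*\|,\tag{22}$$
$$\tfrac5{12}\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac7{12}\|x-x^*\|^2.\tag{23}$$
Let $q=(\sqrt{3\kappa}-1)/(\sqrt{3\kappa}+1)$. Then $E_k(\varepsilon)\le2q^k$ by (2), and $\sum_{k\ge0}q^k\le2\sqrt\kappa$.

We begin with the Fletcher–Reeves method
$$d_0=-g_0,\qquad x_{k+1}=x_k+t_kd_k,\qquad d_{k+1}=-g_{k+1}+(|g_{k+1}|^2/|g_k|^2)\,d_k,\tag{24}$$
with stepsizes satisfying
$$f(x_{k+1})\le f(x_k),\qquad|g_{k+1}^Td_k|\le M\|x_k-x^*\|\,|g_k^Td_k|.\tag{25}$$
Exact line searches satisfy (25). Since $M$ may be enlarged, relative line search tolerances proportional to $|g_k|$ are covered too.

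**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let Assumption 5.1 hold, let $0<\varepsilon\le1/2$ and let $M\|x_0-x^*\|\le\varepsilon/(C\sqrt\kappa)$. Then every iterate of the method (24), (25) satisfies*
$$\|x_k-x^*\|\le4E_k(\varepsilon)\,\|x_0-x^*\|.$$

*Proof.* If $M\|x-x^*\|\le1/4$ and $f(x')\le f(x)$, then $\|x'-x^*\|\le2\|x-x^*\|$ by (23) and convexity. For $C\ge4$, all iterates therefore satisfy $M\|x_k-x^*\|\le1/4$ and $\|x_{k+1}-x^*\|\le2\|x_k-x^*\|$.

Let $G_k$ be the mean Hessian on the segment $[x_k,x_{k+1}]$. As long as the gradients are nonzero, (17) and (18) hold with
$$r_k=g_k,\qquad p_k=d_k,\qquad\hat p_k=A^{-1}G_kd_k,\qquad\beta_k=\beta_k^F,\qquad\delta_k=2M\|x_k-x^*\|.$$
Suppose that the assertion holds for all $k<n$. For $C>32C_1$ we then have
$$\sum_{k<n}\delta_k\le32\sqrt\kappa\,M\|x_0-x^*\|<\varepsilon/C_1.$$
Theorem 4.1 gives $\|g_n\|_*\le2E_n(\varepsilon)\|g_0\|_*$, which is trivially true also if $g_n=0$. By (22),
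$$\|x_n-x^*\|\le\tfrac43\cdot2\cdot\tfrac54\,E_n(\varepsilon)\|x_0-x^*\|,$$
which completes the induction. ∎

The correction (4) allows us to dispense with the line search.

**Theorem 5.2.** *Let Assumption 5.1 hold. There is $c>0$ such that, for $0<\varepsilon\le1/2$ and $\|x_0-x^*\|\le c\,\varepsilon^4$, Algorithm 3.1 is well defined, can stop only with $z_k=x^*$, and satisfies*
$$\|z_k-x^*\|\le4E_k(\varepsilon)\,\|x_0-x^*\|,\qquad\|x_{k+1}-x^*\|=O(\|z_k-x^*\|).$$
*If $r_k\ne0$, the first $k$ iterations use $k+O(\ln\ln(1/|r_k|))$ gradient evaluations. The number $c$ and the constants in $O(\cdot)$ depend only on $M$, $\underline\gamma$, $\overline\gamma$ and the extreme eigenvalues of $A$.*

*Proof.* By (22) there is $K$ such that $|\nabla f(x)-A(x-x^*)|\le K|\nabla f(x)|^2$ for $M\|x-x^*\|\le1/2$. Put $h_k=|r_k|^{1/2}$, $h_{-1}=0$, $h_k'=h_{k-1}+h_k$ and $\pi_k=-r_k^Tp_k/|r_k|^2$. For small $c$ we prove by induction that
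$$|r_k-A(z_k-x^*)|\le K\omega_k\le K|r_k|^{3/2},\tag{26}$$
$$\pi_k\ge1/2,\qquad|p_k|\le3\kappa|r_k|\qquad(\text{if }r_k\ne0),\tag{27}$$
$$\|r_k\|_*\le2E_k(\varepsilon)\|r_0\|_*.\tag{28}$$
These relations hold for $k=0$. Assume them up to index $k$, with $r_k\ne0$. By (28), $h_0,\dots,h_k$ are uniformly small when $c$ is small. All constants below are derived from (26) and (27), so they do not grow during the induction.

*Steps 1–3.* We have $|p_k|\ge|r_k|/2$ and $|x_{k+1}-x^*|=O(|r_k|)$. Hence Step 2 produces $\bar y_k=A\bar s_k+O(|r_k|^{3/2})$. It follows that $\bar b_k>0$ and that $t_k=\nu_k\gamma_k$ lies between two positive constants. In particular $|z_{k+1}-x^*|=O(|r_k|)$.

The vector $r_{k+1}$ computed in Step 2 is orthogonal to $p_k$ and satisfies
$$r_{k+1}-A(z_{k+1}-x^*)=(1-\nu_k)\big(r_k-A(z_k-x^*)\big)+\nu_k\big(g_{k+1}-A(x_{k+1}-x^*)\big).$$
The norm of this error is at most $K\omega_{k+1}=O(|r_k|^{3/2})$. A replacement therefore changes $r_{k+1}$ by $O(|r_k|^{3/2})$. Whether or not it takes place, (26) holds for $k+1$ after Step 3, and $u_k=\bar y_k/\gamma_k$ satisfies
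$$r_{k+1}=r_k+t_ku_k,\qquad u_k=Ap_k+O(h_k|p_k|),\qquad r_{k+1}^Tp_k=O(h_k)|r_k|^2.\tag{29}$$
If $r_{k+1}=0$, then $z_{k+1}=x^*$ by (26), and the induction ends. Otherwise put $\vartheta=|r_{k+1}|/|r_k|$, which is $O(1)$.

*Step 4.* We have $p_{k+1}=-r_{k+1}+\beta_kp_k$. If the test fails, then $\beta_k=0$. If it is passed, then $u_k^Tp_{k+1}=0$ and
$$\beta_k=\frac{u_k^Tr_{k+1}}{u_k^Tp_k}=\frac{|r_{k+1}|^2-r_{k+1}^Tr_k}{(\pi_k+O(h_k))\,|r_k|^2}.\tag{30}$$
In both cases $|\beta_k|\le6\vartheta^2$. By (29),
$$|\pi_{k+1}-1|=|\beta_k\,r_{k+1}^Tp_k|/|r_{k+1}|^2=O(h_k).\tag{31}$$
Also $|p_{k+1}|\le(1+|u_k||p_k|/u_k^Tp_k)\,|r_{k+1}|\le3\kappa|r_{k+1}|$. This proves (27) for $k+1$.

*Distance from $\beta_k^F=\vartheta^2$.* We first show that
$$r_{k+1}^Tr_k=O(h_k')\,|r_k|^2.\tag{32}$$
If $p_k=-r_k$, this is contained in (29). Otherwise $u_{k-1}^Tp_k=0$, and (29) for $k-1$ and $k$ gives
$$p_{k-1}^Tu_k=p_{k-1}^Tu_k-u_{k-1}^Tp_k=O(h_k')|p_{k-1}||p_k|.$$
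Using $r_k=-p_k+\beta_{k-1}p_{k-1}$, we can write
$$r_{k+1}^Tr_k=-r_{k+1}^Tp_k+(1-\pi_k)|r_k|^2+t_k\beta_{k-1}p_{k-1}^Tu_k.$$
Here $|\beta_{k-1}p_{k-1}|=|p_k+r_k|=O(|r_k|)$, so (32) follows from (29) and from (31) for $k-1$.

If the test fails, (32) gives $\vartheta^2=O(h_k')$. If it is passed, then
$$|r_{k+1}^Tr_k|/|r_k|^2\le\min\{\vartheta^2,O(h_k')\}=O\big(\vartheta\sqrt{h_k'}\big),$$
and the denominator in (30) equals $(1+O(h_k'))|r_k|^2$. In both cases $|\beta_k-\beta_k^F|=O(\vartheta\sqrt{h_k'})$.

Thus (17) and (18) hold with $\hat p_k=A^{-1}u_k$ and $\delta_k=O(\sqrt{h_k'})$. By (28) and $E_i(\varepsilon)\le2q^i$,
$$\sum_{i\le k}\delta_i=O(|r_0|^{1/4})=O(c^{1/4})\,\varepsilon<\varepsilon/C_1$$
for small $c$. Theorem 4.1 gives (28) for $k+1$, and the induction is complete. The two error estimates follow from (22), (26) and (28).

*Number of replacements.* Let $l$ be an index at which $r_l$ is replaced. Let $j<l$ be the preceding such index, or $j=0$ if there is none. Then $\omega_j=|r_j|^2$, and $\omega_i+|r_i|^2$ grows by at most a constant factor per iteration. The values $\omega,r$ computed in Step 2 for index $l$ therefore satisfy $\omega\le L^{l-j}|r_j|^2$ with a constant $L>1$. They also satisfy $|r|<\omega^{2/3}\le1$.

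Hence $|z_l-x^*|=O(|r|+\omega)=O(\omega^{2/3})$. After enlarging $L$ we have
$$|r_l|\le L^{l-j}|r_j|^{4/3},\qquad\text{and}\qquad|r_{i+1}|\le L|r_i|\quad\text{for all }i.$$
Put $\ell_i=\ln(1/|r_i|)$ and $\Phi_i=\ell_i+i\ln L$. The sequence $\Phi_i$ is nondecreasing, and $\Phi_l\ge\Phi_j+\ell_j/3$.

For small $c$, (28) gives $\ell_i\ge3+i\ln(1/q)$, so $3\le\Phi_i=O(\ell_i)$. Thus $\Phi$ grows by a fixed factor greater than one from each replacement to the next. The number of replacements up to index $k$ is therefore $O(\ln\Phi_k)=O(\ln\ell_k)$. ∎

## 6. Sharpness and scope

Suppose that $A$ has $n$ distinct eigenvalues $\lambda_i$. Powers of the polynomial $\prod_i(1-\lambda/\lambda_i)$ show that $E_{jn}(\varepsilon)\le\big((2\kappa)^{n-1}\varepsilon\big)^j$. For fixed $f$, Theorem 5.1 then gives
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=O\big(\|x_0-x^*\|^{1/n}\big)\qquad\text{as }x_0\to x^*.$$
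So the convergence factor of the Fletcher–Reeves method without restarts tends to zero as the starting point approaches the solution.

The intervals in Theorem 5.1 cannot have a width of smaller order than $M\|x_0-x^*\|$. The following example shows this, using an observation of Powell [14].

**Example 6.1.** Let $N=2$, $x_0=(1,0)^T$ and $f(x)=\frac12|x|^2+\delta\varphi(x)$. Here $\varphi$ is a fixed smooth function supported in $|x-x_0|\le1/2$, with $\nabla\varphi(x_0)=(0,1)^T$. For small $\delta>0$, Assumption 5.1 holds with $x^*=0$, $A=I$ and $M=O(\delta)$.

Apply (24) with exact line searches, and let $\phi_k$ be the angle between $d_k$ and $-g_k$. Then $\phi_0=0$ and
$$\tan\phi_{k+1}=|g_{k+1}|/(|g_k|\cos\phi_k).$$
The first step gives $|x_1|=\delta/\sqrt{1+\delta^2}$, so $\tan\phi_1=\delta/(1+\delta^2)$. For $k\ge1$ the iterates lie in the region where $f$ is quadratic, and $|g_{k+1}|=|g_k|\sin\phi_k$. Hence $\phi_k=\phi_1$ and $|x_{k+1}|\ge(\delta/2)|x_k|$ for all $k\ge1$. Since $E_k(\varepsilon)\le\varepsilon^k$, estimate (1) fails for large $k$ whenever $\varepsilon<\delta/2$.

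The results are local and assume exact arithmetic. We do not claim that the factor $\sqrt\kappa$ in Theorem 5.1 or the power $\varepsilon^4$ in Theorem 5.2 is optimal. The proofs do not cover several stored pairs or the fixed values of the correction parameter tested in [18].
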